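# Minimax Rates for Learning Treatment Rules That Use Both Proxies in Proximal Causal Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qi et al. (2024) and Shen and Cui (2023) showed how to learn treatment rules under unmeasured confounding when two proxies of the confounder are recorded. Their main guarantees, however, concern rules that consult one proxy at a time, whereas the best rule generally combines the two. We determine the statistical cost of combining them when every bounded test function has a bounded bridge function. The cost is the factorization norm $\gamma_2$ of the rule, viewed as a matrix indexed by the two proxies. For every rule $\pi$ and all large $n$, the worst-case error in estimating its value is of exact order $(1+\gamma_2(\pi))/\sqrt n$, even if the truth is known to be one of two models. Given $M$ candidate models, the minimax regret against rules of norm at most $\Gamma$ is $\min\{1,\Gamma\sqrt{\log M/n}\}$, up to logarithms of $\Gamma$ that disappear once $n\ge\Gamma^{2+\rho}\log M$ for a fixed $\rho>0$. In particular, the best unrestricted rule is identified but cannot be learned uniformly at any rate. The lower bounds rest on a martingale form of Paley's inequality, iterated so that a small change in the observed distribution conceals a constant change in the counterfactual one.

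*Keywords: Policy Learning, Proximal Causal Inference, Minimax Lower Bounds, Double Robustness, Factorization Norms*

## 1 INTRODUCTION

Suppose we observe independent records of a binary treatment $A$ and an outcome $Y$, and wish to learn whom to treat. If an unrecorded variable $U$ affects both, comparing treated and untreated units is misleading. Proximal causal inference addresses this with two proxies of $U$: a variable $Z$, which may affect the treatment, and a variable $W$, which may affect the outcome. Causal quantities are recovered through bridge functions, which solve linear equations involving the proxies.

The proxies also inform the decision itself. For example, let $U$ be binary and determine the treatment effect. The best rule then compares a log-likelihood ratio computed from $Z$ with one computed from $W$. The standard bridge functions do not give the value of such a rule. The outcome bridge handles rules that read $Z$, and the treatment bridge handles rules that read $W$. To our knowledge, the amount of data needed to evaluate or learn a rule that reads both has not been determined.

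We study this question under a strong form of the usual assumption: bounded bridges exist for all bounded test functions of the proxies. Every rule then has an identified value and a bounded importance weight. One might therefore expect all rules to be equally easy to evaluate once the model class is small, as they are without confounding. We show that they are not. The difficulty of a rule is measured by its factorization norm, a quantity familiar from communication complexity and large-margin classification.

We first obtain an upper bound by combining a doubly robust score with Grothendieck's inequality (Section 3). Our main results are the matching lower bounds (Section 4). One holds for each individual rule, and the other gives the minimax regret of learning. Both follow from a construction of two models with bounded bridges whose observed distributions are much closer than their counterfactual distributions (Section 5). All proofs are in the Supplementary Materials.

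## 2 RELATED WORK

Identification by two proxies is due to Miao et al. (2018), and Cui et al. (2024) derived the doubly robust score for the average effect. Ghassami et al. (2022) and Kallus et al. (2021) estimate the bridges by playing the two arguments of this score against each other. Our upper bound uses that technique in the saddle-value form of Jiang and Huang (2020). Like Kallus et al. (2021), we define bridges conditionally on the latent variable.

The closest work is on proximal policy learning. Qi et al. (2024) give identification results and regret bounds for rules based on covariates and one proxy. Shen and Cui (2023) let the covariates decide which proxy is used. Long and Zhang (2026) extend the approach of Qi et al. to functional treatments. The single-proxy and switching rules have factorization norm at most one, so the effect studied here does not arise for them.

The factorization norm was developed as a complexity measure by Linial and Shraibman (2009) and Lee et al. (2008). Lemma 1 below is a finite martingale version of inequalities of Paley (1933) and Meyer (1968), and its first half uses complex convexity (Davis et al., 1984). Iterating a construction on tensor norms while keeping its constants bounded is in the spirit of Pisier (1983). Our contribution is the use of these tools to build nearly indistinguishable causal models, and the rates that result.

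## 3 PROPOSED METHOD

A *model* is a joint law of $(U,Z,A,W,Y(0),Y(1))$ with $A\in\{0,1\}$ and $|Y(a)|\le1$. The variables $U,Z,W$ take finitely many values, and no bound is placed on how many. Recorded covariates are included by making them a common component of $U$, $Z$ and $W$. We observe $n$ independent copies of $O=(Z,A,W,Y)$, where $Y=Y(A)$.

**Assumption 1.** Given $U$, the pair $(Z,A)$ is independent of $(W,Y(0),Y(1))$.

**Assumption 2.** For each $a\in\{0,1\}$, $f:\mathcal Z\to[-1,1]$ and $g:\mathcal W\to[-1,1]$, there are functions $q_{a,f}$ and $h_{a,g}$, bounded in absolute value by $\kappa\ge1$, such that
$$
\mathbb E[1\{A=a\}q_{a,f}(Z)\mid U]=\mathbb E[f(Z)\mid U],\qquad
\mathbb E[h_{a,g}(W)\mid U]=\mathbb E[g(W)Y(a)\mid U]. \tag{1}
$$

We call such a model *$\kappa$-regular*. The usual bridges are the case $f=g=1$. By duality, Assumption 2 holds with $\kappa=1/(\lambda p)$ if $P(A=a\mid U)\ge p$ and two channels preserve at least a fraction $\lambda$ of the $\ell_1$ norm of every signed measure: the channel from $U$ to $W$, and the channel from $U$ to $Z$ given $A=a$.

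A *rule* is a matrix $\pi:\mathcal Z\times\mathcal W\to[0,1]$ of treatment probabilities. Its value is
$$
V(\pi)=\mathbb E[Y(0)]+\sum_{z,w}\pi(z,w)\tau(z,w),\qquad
\tau(z,w)=\mathbb E[(Y(1)-Y(0))1\{Z=z,W=w\}]. \tag{2}
$$

**Definition 1.** The *factorization norm* $\gamma_2(\pi)$ is the least value of $\max_z\|u_z\|_2\max_w\|v_w\|_2$ over real vectors satisfying $\pi(z,w)=\langle u_z,v_w\rangle$.

A rule with at most $N$ nonzero columns has norm at most $\sqrt N$. Repeating rows or columns does not change the norm. The norm of a block-diagonal matrix is the largest norm of a block. We also use two known facts.

* **Grothendieck's inequality** (see Linial and Shraibman, 2009). Every real matrix can be written as $\pi(z,w)=\sum_j\lambda_jf_j(z)g_j(w)$, where $f_j,g_j$ take values in $\{\pm1\}$ and $\sum_j|\lambda_j|\le2\gamma_2(\pi)$.
* **Trace-norm formula** (see Lee et al., 2008). We have $\gamma_2(\pi)=\max\|D_u\pi D_v\|_{\rm tr}$ over Euclidean unit vectors $u,v$, where $D_u$ is the diagonal matrix with diagonal $u$.

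### 3.1 A Doubly Robust Score for a Rule

A *treatment system* $q=(q_{a,f})$ or an *outcome system* $h=(h_{a,g})$ is any collection of functions bounded by $\kappa$. It is *correct* if it satisfies its half of (1). Define
$$
\phi_{a,f,g}(O;q,h)=1\{A=a\}q_{a,f}(Z)\{g(W)Y-h_{a,g}(W)\}+f(Z)h_{a,g}(W).
$$
For each rule, fix a Grothendieck decomposition and set
$$
\Phi_\pi=\phi_{0,1,1}+\sum_j\lambda_j(\phi_{1,f_j,g_j}-\phi_{0,f_j,g_j}).
$$

**Proposition 1.** If $q$ or $h$ is correct, then $\mathbb E[\Phi_\pi(O;q,h)]=V(\pi)$.

Taking $q$ from one model and $h$ from another shows that regular models with the same observed law agree on the value of every rule.

### 3.2 Estimation Procedure

Let $\mathcal Q$ and $\mathcal H$ be finite classes of treatment and outcome systems, and let $\Pi$ be a finite class of rules. Writing $\mathbb P_n$ for the sample average, define
$$
\hat V(\pi)=\min_{h\in\mathcal H}\max_{q\in\mathcal Q}\mathbb P_n\Phi_\pi(O;q,h),\qquad
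\hat\pi\in\arg\max_{\pi\in\Pi}\hat V(\pi).
$$

**Theorem 1.** Suppose that $\mathcal Q$ and $\mathcal H$ each contain a correct system, and that $\gamma_2(\pi)\le\Gamma$ for all $\pi\in\Pi$. Then
$$
\mathbb E\max_{\pi\in\Pi}|\hat V(\pi)-V(\pi)|\le12\kappa^2(1+\Gamma)\sqrt{\frac{2\log\{2|\Pi|(|\mathcal Q|+|\mathcal H|)\}}{n}}.
$$
The expected regret of $\hat\pi$ relative to $\Pi$ is at most twice this bound. If $h_{a,g}$ is linear in $g$ for every $h\in\mathcal H$, another decomposition of the rules gives the same bounds without the factor $1+\Gamma$.

The last statement gives a condition under which combining the proxies is free. Assumption 2 does not imply it, because bridges that are individually bounded need not admit a bounded linear selection.

## 4 MINIMAX LOWER BOUNDS

Throughout this section $\kappa\ge8$, and $c,C>0$ are absolute constants. The learner receives a finite list of completely specified $\kappa$-regular models, one of which is true. The lower bounds therefore also hold for learners with less information.

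### 4.1 Evaluating a Given Rule

Fix $\pi\in[0,1]^{N\times N}$. It acts on the proxies through known scores $\sigma_Z:\mathcal Z\to[N]$ and $\sigma_W:\mathcal W\to[N]$, treating with probability $\pi(\sigma_Z(Z),\sigma_W(W))$. Define
$$
\mathcal E_n(\pi)=\sup\ \inf_{\hat V}\ \max_{P\in\{P^+,P^-\}}\mathbb E_P|\hat V-V_P(\pi)|.
$$
The supremum is over proxy alphabets, scores and pairs of $\kappa$-regular models.

**Theorem 2.** For every $\pi\in[0,1]^{N\times N}$ and every $n\ge N^2$,
$$
c\,\frac{1+\gamma_2(\pi)}{\sqrt n}\le\mathcal E_n(\pi)\le C\kappa^2\,\frac{1+\gamma_2(\pi)}{\sqrt n}.
$$

For example, the rule that treats when the two scores are equal has norm one. The comparison rule $1\{\sigma_Z\ge\sigma_W\}$ has norm of order $\log N$ (Kwapień and Pełczyński, 1970). Taking $N=\lfloor\sqrt n\rfloor$ shows that the worst-case error for comparing two real-valued scores is at least $c\log n/\sqrt n$. Thus even this simple rule cannot be evaluated uniformly at the parametric rate.

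### 4.2 Learning the Best Rule

Define the minimax regret
$$
\mathcal R_n(\Gamma,M)=\sup_{|\mathcal M|\le M}\ \inf_{\hat\pi}\ \max_{P\in\mathcal M}\ \mathbb E_P\Big[\max_{\gamma_2(\pi)\le\Gamma}V_P(\pi)-V_P(\hat\pi)\Big].
$$
Here $\mathcal M$ is a list of $\kappa$-regular models on common proxy alphabets. The learner may output a rule of any norm.

**Theorem 3.** For all $\Gamma\ge4$, $M\ge2$ and $n\ge1$,
$$
c\min\Big\{1,\frac{\Gamma}{(\log\Gamma)^5}\sqrt{\frac{\log M}{n}}\Big\}\le\mathcal R_n(\Gamma,M)\le C\kappa^2\min\Big\{1,\Gamma\sqrt{\frac{\log M}{n}}\Big\}.
$$
If $n\ge\Gamma^{2+\rho}\log M$ for some $\rho>0$, the factor $(\log\Gamma)^5$ can be replaced by $(1+2/\rho)^5$. In each model used for the lower bound, some rule of norm at most $\Gamma$ is optimal among all rules.

Taking $M=2$ and $\Gamma$ large gives the following.

**Corollary 1.** For every $n$ there are two $8$-regular models such that every learner, under one of them, has expected regret at least $c$ relative to the best rule based on $(Z,W)$.

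On the same two models, the best single-proxy rule can be learned with regret $O(n^{-1/2})$.

**Remark 1.** Neither poor overlap nor a failure of completeness causes these bounds. The hard models satisfy $1/3\le P(A=1\mid U,Z)\le2/3$. They can also be made complete, meaning that the channels from $U$ to $W$ and from $U$ to $Z$ given $A=a$ are injective. This is verified at the end of the proofs.

## 5 CONSTRUCTION OF THE HARD MODELS

The data reveal $Y(1)$ only when $A=1$. We encode this by a $2\times2$ block matrix in which three blocks affect the observed law and the fourth affects only $\tau$. For vectors and matrices, $\|\cdot\|_1$ denotes the sum of the absolute values of the entries.

### 5.1 Hiding One Matrix Behind Another

Split a finite set of rows into *visible* and *target* rows, and do the same for a finite set of columns. Write $x^{\rm v}$ and $x^{\rm t}$ for the two parts of a vector.

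**Definition 2.** A *frame* is a finite list of pairs $(x_u,y_u)$ of complex vectors, indexed by rows and by columns respectively, such that
$$
\|x^{\rm t}\|_1\le\|x^{\rm v}\|_1\ \text{ for all }x\in\operatorname{span}\{x_u\},\qquad
\|y^{\rm t}\|_1\le\|y^{\rm v}\|_1\ \text{ for all }y\in\operatorname{span}\{y_u\}. \tag{3}
$$
Its *matrix* is $\sum_ux_uy_u^\top$ and its *mass* is $\sum_u\|x_u\|_1\|y_u\|_1$.

A real matrix $\Delta$ *hides behind* a real matrix $e$ *at cost* $\mu$ if there are two frames, of total mass at most $\mu$, whose matrices have the form
$$
T^\pm=\begin{pmatrix}T_1\pm e&T_2\\T_3&\pm\Delta\end{pmatrix}.
$$
Visible rows and columns come first, and $e$ may be padded with zeros.

Condition (3) will supply the bridges, and the mass will become the probability of latent states. Let $\mathbb T=\{1,\mathrm i,-1,-\mathrm i\}$.

**Proposition 2.** Suppose that $\Delta$ hides behind $e\ne0$ at cost $1/2$. Then there are two $8$-regular models $P^\pm$ on common alphabets, with $1/3\le P^\pm(A=1\mid U,Z)\le2/3$, that have the following properties. Their alphabets contain *target symbols* $z=(r,\alpha)$ and $w=(c,\beta)$, where $r,c$ index $\Delta$ and $\alpha,\beta\in\mathbb T$.

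(i) The observed laws satisfy $\chi^2(P_O^+\,\|\,P_O^-)\le\|e\|_1^2$.

(ii) $\tau^\pm(z,w)=0$ unless $w$ is a target symbol, and $\tau^+(z,w)=\tau^-(z,w)$ unless both $z$ and $w$ are.

(iii) On pairs of target symbols, $\tau^\pm((r,\alpha),(c,\beta))=\pm2^{-9}\operatorname{Re}(\alpha\beta)\Delta(r,c)$.

### 5.2 A Martingale Construction

Let $\xi$ be uniform on $\mathbb T^k$. A sequence $\theta_j$ is *predictable* if each $\theta_j$ is a complex function of $\xi_1,\dots,\xi_{j-1}$. Define two linear spaces of functions of $\xi$:
$$
\mathcal F^+=\Big\{\sum_j\theta_j\xi_j\Big\},\qquad
\mathcal F^-=\Big\{a_0+\sum_j(a_j\xi_j+\theta_j\bar\xi_j)\Big\}.
$$
Here the $a_j$ are constants and $\theta_j$ is predictable. Write $\hat f=(\mathbb E[f\bar\xi_j])_{j\le k}$.

**Lemma 1.** Every $f\in\mathcal F^+\cup\mathcal F^-$ satisfies $\|\hat f\|_2\le4\,\mathbb E|f|$.

We split a kernel of mass one into a part built from $\mathcal F^+$ and a part built from $\mathcal F^-$. Assigning one part to each frame gives the next result.

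**Proposition 3.** Let $L_1,L_2$ be real matrices with $k$ columns such that $\|L_1a\|_1\le\|a\|_2$ and $\|L_2a\|_1\le\|a\|_2$ for all $a\in\mathbb C^k$. Then $L_1L_2^\top$ hides, at cost $640k$, behind a matrix $e$ with $\|e\|_1=32$.

### 5.3 Amplification

Proposition 3 suffices for Theorem 2. Its cost grows with $k$, however, so after normalization it yields only small differences in value. To reach constant regret, we hide the matrix $e$ in turn.

**Lemma 2.** Suppose that $\Delta$ hides behind $e$ at cost $\mu$.

(i) For every real matrix or scalar $G$, the matrix $\Delta\otimes G$ hides behind $e\otimes G$ at cost $\mu\|G\|_1$.

(ii) If $e$ hides behind $e'$ at cost $\mu'$, then $\Delta$ hides behind $e'$ at cost $\mu+\mu'$.

Composition preserves the constant one in (3). The bridges therefore stay bounded however many steps are taken.

**Proposition 4.** Let $b,s\ge1$ be integers and $N=4^b$. There is an $N\times N$ matrix $\Delta$ with $\|\Delta\|_1=1$ that hides, at cost $2^{17+s}$, behind a matrix $e$ with
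$$
0<\|e\|_1\le32(1+b/s)^5/\sqrt N.
$$

## 6 CONCLUSION

Under uniformly bounded bridges, the factorization norm determines the cost of using both proxies in a treatment rule. It gives the worst-case evaluation error of each rule in large samples, and the minimax regret of learning. Identification, overlap and a two-element model class together do not make the best unrestricted rule learnable.

Several refinements remain open. We have not optimized the dependence on $\kappa$ or the size of the hard alphabets. Theorem 2 does not cover $n<N^2$, and Theorem 3 has a logarithmic gap when $n$ is close to $\Gamma^2\log M$ or smaller. Finally, our hard models are complete only in the qualitative sense. We do not know whether the lower bounds persist under the stronger channel condition stated after Assumption 2, with $\lambda$ fixed.

# Supplementary Materials

## A PROOFS

For $\omega$ uniform on $\mathbb T$ and $a,b\in\mathbb C$, we have
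$$
\mathbb E\omega=\mathbb E\omega^2=0,\qquad
\mathbb E[\operatorname{Re}(\omega a)\operatorname{Re}(\bar\omega b)]=\tfrac12\operatorname{Re}(ab). \tag{4}
$$
Also, $\mathrm{KL}\le\chi^2$ and Pinsker's inequality give
$$
\chi^2(P\,\|\,P')\le1/n\quad\Longrightarrow\quad1-\mathrm{TV}(P^n,P'^n)\ge1/4. \tag{5}
$$

**Proof of Proposition 1.** Let $q_U,f_U,h_U,m_U$ be the conditional means given $U$ of $1\{A=a\}q_{a,f}(Z)$, $f(Z)$, $h_{a,g}(W)$ and $g(W)Y(a)$. By Assumption 1,
$$
\mathbb E[\phi_{a,f,g}\mid U]=f_Um_U+(q_U-f_U)(m_U-h_U).
$$
The last term vanishes if either system is correct, and $\mathbb E[f_Um_U]=\mathbb E[f(Z)g(W)Y(a)]$. Summing over the decomposition of $\pi$ proves the claim. ∎

**Proof of Theorem 1.** We have $|\phi_{a,f,g}|\le\kappa(1+\kappa)+\kappa\le3\kappa^2$, so $|\Phi_\pi|\le B:=12\kappa^2(1+\Gamma)$. If $q^*,h^*$ are the correct systems, then
$$
\min_h\mathbb P_n\Phi_\pi(O;q^*,h)\le\hat V(\pi)\le\max_q\mathbb P_n\Phi_\pi(O;q,h^*).
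$$
By Proposition 1, every average in this display has mean $V(\pi)$. Over all rules there are at most $|\Pi|(|\mathcal Q|+|\mathcal H|)$ such averages. Each is sub-Gaussian with variance proxy $B^2/n$, so the sub-Gaussian maximal inequality gives the error bound. The regret of $\hat\pi$ is at most twice the largest error.

In the linear case, write $h_{a,g}(w)=\sum_{w'}H_a(w,w')g(w')$. Boundedness for all $g$ implies $\sum_{w'}|H_a(w,w')|\le\kappa$. Use the decomposition $\pi(z,w)=\sum_{w'}\pi(z,w')1\{w=w'\}$. For each $a$, the absolute values of the corresponding scores sum to at most $\kappa(1+\kappa)+\kappa$. Hence $|\Phi_\pi|\le9\kappa^2$, and the same argument applies. ∎

**Proof of Theorem 2.** The upper bound is Theorem 1, with one system of each kind taken from each model.

For the lower bound, the trace-norm formula gives unit vectors $u,v$ and an orthogonal matrix $S$ such that $\Delta=D_uSD_v$ satisfies $\sum_{r,c}\pi(r,c)\Delta(r,c)=\gamma_2(\pi)$. By Cauchy–Schwarz, $L_1=D_u$ and $L_2=D_vS^\top$ satisfy the hypothesis of Proposition 3 with $k=N$. Likewise, $|f^\top\Delta g|\le1$ whenever $\|f\|_\infty,\|g\|_\infty\le1$.

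Set $t=1/(1280\sqrt n)$. Since $n\ge N^2$, the matrix $t\Delta$ hides at cost $1/2$ behind a matrix of norm $32t\le n^{-1/2}$. Let $P^\pm$ be the models given by Proposition 2.

Give the target symbols $(r,1)$ and $(c,1)$ the scores $r$ and $c$, and give every other symbol the score $1$. Since $\sum_{\alpha\ne1}\alpha=-1$, equation (2) and Proposition 2 yield
$$
\begin{aligned}
V^+(\pi)-V^-(\pi)&=2^{-8}t\sum_{r,c}\Delta(r,c)\{\pi(r,c)-\pi(1,c)-\pi(r,1)+\pi(1,1)\}\\
&\ge2^{-8}t\,\{\gamma_2(\pi)-3\}.
\end{aligned}
$$
Here we also used that $\mathbb E[Y(0)]=0$ in both models, as their construction below shows. By (5) and Le Cam's two-point bound, $\mathcal E_n(\pi)$ is at least one eighth of this difference.

Next take $U,Z,W$ constant and $A$ an independent fair coin. Let $Y(0)=Y(1)\in\{\pm1\}$ have mean $\pm1/(4\sqrt n)$. These models are $2$-regular and satisfy the hypothesis of (5), so $\mathcal E_n(\pi)\ge1/(16\sqrt n)$. The two lower bounds together prove the theorem. ∎

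**Proof of Theorem 3.** For the upper bound, take from each model a correct system of each kind and a best rule of norm at most $\Gamma$. Apply Theorem 1 to these three classes, each of size at most $M$. Regret is also always at most two.

For the lower bound, set $b=\lfloor\log_2\Gamma\rfloor-1$, $N=4^b$ and $d=\lfloor\log_2M\rfloor$. Then $\Gamma/4<\sqrt N\le\Gamma/2$. For an integer $s\ge1$, take $\Delta$ and $e$ from Proposition 4 and put
$$
t=\min\Big\{2^{-18-s},\ \frac{\sqrt{Nd/n}}{32(1+b/s)^5}\Big\}.
$$
Proposition 2, applied to $t\Delta$, gives models $P^\pm$ with $\chi^2(P_O^+\,\|\,P_O^-)\le d/n$.

For $\nu\in\{+,-\}^d$, define $P^\nu$ as follows. Draw $X$ uniformly from $[d]$, sample from $P^{\nu_X}$, and append $X$ to $U$, $Z$ and $W$. Choosing bridges separately for each value of $X$ shows that $P^\nu$ is $8$-regular. Its optimal rule $1\{\tau>0\}$ is block diagonal, with at most $4N$ nonzero columns in each block. That rule therefore has norm at most $2\sqrt N\le\Gamma$.

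The regret of a rule $\pi$ is $\sum_{z,w}\{\max(\tau,0)-\pi\tau\}$, a sum of nonnegative terms. Let $\ell_j(\pi,\nu_j)$ be the part of this sum over pairs of target symbols in block $j$. Proposition 2(iii) and $\sum_{\alpha,\beta}|\operatorname{Re}(\alpha\beta)|=8$ give
$$
\ell_j(\pi,+)+\ell_j(\pi,-)=\frac{t}{64d}\qquad\text{for every }\pi.
$$
Changing one coordinate of $\nu$ from $+$ to $-$ gives observed laws with $\chi^2$ divergence at most $1/n$. For each $j$, pair the values of $\nu$ that differ only in coordinate $j$ and apply (5). The expected regret, averaged over $\nu$, is then at least
$$
d\cdot\frac12\cdot\frac14\cdot\frac{t}{64d}=\frac t{512}.
$$

Taking $s=1$ proves the first lower bound. If $n\ge\Gamma^{2+\rho}\log M$, take $s=\lceil\rho b/2\rceil$. Then $1+b/s\le1+2/\rho$ and
$$
2^{-s}\ge\tfrac12\Gamma^{-\rho/2}\ge\tfrac12\Gamma\sqrt{\log M/n},
$$
which proves the second. ∎

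**Proof of Proposition 2.**

*Step 1: the latent variable.* List the pairs of both frames, discarding those of mass zero. Give pair $u$ the weight $p_u=\|x_u\|_1\|y_u\|_1$, and then normalize both of its vectors to have norm one. The weights sum to at most $1/2$.

For each nonzero entry $e(r,c)$, add a *padding pair* consisting of the coordinate vectors at $r$ and $c$. Distribute the remaining weight among these pairs in proportion to $|e(r,c)|$.

In both models $U=(u,\omega)$, where $u\sim p$ and $\omega$ is independent and uniform on $\mathbb T$. In model $P^\pm$, set $s_u=1$ if $u$ belongs to the frame with the same sign, and $s_u=0$ otherwise. Thus
$$
\sum_up_us_ux_uy_u^\top=T^\pm.
$$

*Step 2: the remaining variables.* Let $I(r,a)=0$ if $r$ is a target row and $a=1$, and let $I(r,a)=1$ otherwise. For $\epsilon\in\{\pm1\}$, let $J(c,\epsilon)=\epsilon$ if $c$ is a target column, and let $J(c,\epsilon)=1$ otherwise.

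Given $U$, draw $(Z,A)$ and $(W,Y(1))$ independently. With probability $1/2$, $Z$ is the label $u$ and $A$ is a fair coin. The other values have probabilities
$$
P(Z=(r,\alpha),A=a\mid U)=\tfrac1{16}\big\{|x_u(r)|+\tfrac12s_uI(r,a)\operatorname{Re}(\alpha\omega x_u(r))\big\}. \tag{6}
$$
With probability $1/2$, $W$ is the label $u$ and $Y(1)$ is a fair sign. The other values have probabilities
$$
P(W=(c,\beta),Y(1)=\epsilon\mid U)=\tfrac1{16}\big\{|y_u(c)|+s_uJ(c,\epsilon)\operatorname{Re}(\beta\bar\omega y_u(c))\big\}. \tag{7}
$$
Finally, $Y(0)$ is an independent fair sign.

Each of (6) and (7) is nonnegative and sums to $1/2$. Assumption 1 holds by construction. By (6), $P(A=1\mid U,Z)\in[2/5,2/3]$.

*Step 3: the bridges.* Let $|f|\le1$. By (6),
$$
\mathbb E[f(Z)\mid U]=b_u+s_u\operatorname{Re}\Big(\omega\sum_rF(r)x_u(r)\Big),
$$
where $|b_u|\le1$ and $F(r)=\frac1{32}\sum_{a,\alpha}I(r,a)\alpha f(r,\alpha)$ has modulus at most $1/4$.

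On the span of the vectors with $s_u=1$, condition (3) gives $|\sum_rF(r)x(r)|\le\frac12\|x^{\rm v}\|_1$. By the Hahn–Banach theorem, there is $\tilde F$ supported on the visible rows, with $|\tilde F|\le1/2$, that defines the same functional on this span. Set
$$
q_{a,f}(u)=4b_u,\qquad q_{a,f}(r,\alpha)=16\operatorname{Re}(\bar\alpha\tilde F(r)).
$$
Equations (4) and (6) give the first half of (1), and $|q_{a,f}|\le8$.

For $|g|\le1$, equation (7) gives
$$
\mathbb E[g(W)Y(1)\mid U]=s_u\operatorname{Re}\Big(\bar\omega\sum_cG(c)y_u(c)\Big),
$$
where $G$ is supported on the target columns and $|G|\le1/2$. As before, (3) lets us replace $G$ by some $\tilde G$ supported on the visible columns, with $|\tilde G|\le1/2$. Take $h_{1,g}(c,\beta)=4\operatorname{Re}(\bar\beta\tilde G(c))$, $h_{1,g}(u)=0$ and $h_{0,g}=0$. These satisfy the second half of (1). Both models are therefore $8$-regular.

*Step 4: the observed and counterfactual laws.* Multiply the two conditional laws and average over $U$. By (4), terms containing exactly one factor that depends on $\omega$ vanish. Hence the law of $(Z,A,W,Y(1))$ is the sum of two terms. The first is common to both models and does not depend on $\epsilon$. The second vanishes if $Z$ or $W$ is a label, and otherwise equals
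$$
2^{-10}I(r,a)J(c,\epsilon)\operatorname{Re}\{\alpha\beta T^\pm(r,c)\}. \tag{8}
$$
Multiplying by $\epsilon$ and summing over $\epsilon$ and $a$ proves (ii) and (iii).

The target block contributes nothing to the observed law. Indeed, $I(r,1)=0$ there. When $a=0$, the outcome $Y(1)$ is unobserved and $\sum_\epsilon J(c,\epsilon)=0$. The two off-diagonal blocks are the same in both models.

It remains to consider a visible pair $(r,c)$, which corresponds to 64 values of $O$. By (8), the two probabilities of each value differ by at most $2^{-9}|e(r,c)|$. The padding pair alone gives each value probability at least $2^{-9}|e(r,c)|/\|e\|_1$. Therefore
$$
\chi^2(P_O^+\,\|\,P_O^-)\le64\cdot2^{-9}\|e\|_1\sum_{r,c}|e(r,c)|\le\|e\|_1^2.\qquad∎
$$

**Proof of Lemma 1.** We first show that, for $a,b\in\mathbb C$,
$$
\mathbb E|a+b\omega|\ge(|a|^2+|b|^2/4)^{1/2}. \tag{9}
$$
Rotate so that $a\ge0$, and write $b=x+\mathrm iy$. The triangle inequality in $\mathbb R^2$ gives
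$$
|a+b|+|a-b|=\|(a+x,y)\|_2+\|(a-x,y)\|_2\ge2\|(a,|y|)\|_2.
$$
Similarly, $|a+\mathrm ib|+|a-\mathrm ib|\ge2\|(a,|x|)\|_2$. A further application shows that the average of the four moduli is at least $\|(a,(|x|+|y|)/2)\|_2$. This proves (9).

Let $f\in\mathcal F^+$ have partial sums $f_j$. Apply (9) conditionally on $\xi_1,\dots,\xi_{j-1}$, and then Jensen's inequality for the Euclidean norm. This gives
$$
(\mathbb E|f_j|)^2\ge(\mathbb E|f_{j-1}|)^2+\tfrac14(\mathbb E|\theta_j|)^2.
$$
Since $\hat f_j=\mathbb E\theta_j$, summing yields $\mathbb E|f|\ge\|\hat f\|_2/2$.

Now let $f\in\mathcal F^-$, so that $\hat f=(a_1,\dots,a_k)$. By scaling, we may assume $\|\hat f\|_2=1$. Put $S_j=\sum_{l\le j}\bar a_l\bar\xi_l$. Let $\sigma$ be the first $j$ with $|S_j|\ge2$, or $k$ if there is none. Then $|S_\sigma|\le3$. The maximal inequality for the submartingale $|S_j|^2$ gives $P(\sigma\ge j)\ge3/4$ for every $j\le k$. By orthogonality of martingale differences and $\mathbb E\bar\xi_j^2=0$,
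$$
\mathbb E[fS_\sigma]=\sum_j|a_j|^2P(\sigma\ge j)\ge3/4.
$$
Hence $\mathbb E|f|\ge1/4$. ∎

**Proof of Proposition 3.** The visible rows and columns are indexed by $\xi,\eta\in\mathbb T^k$. Identify a function $f$ on $\mathbb T^k$ with the vector $4^{-k}f$, whose $\ell_1$ norm is $\mathbb E|f|$. Identify kernels with matrices in the same way. Define the Riesz products
$$
K_0=1,\qquad K_j(\xi,\eta)=\prod_{l\le j}\{1+\operatorname{Re}(\xi_l\bar\eta_l)\}.
$$
Each is nonnegative and has mean one in either argument. Set
$$
\begin{aligned}
D^+&=\tfrac12\sum_jK_{j-1}\xi_j\bar\eta_j-\tfrac14\sum_j\xi_j\bar\eta_j,\\
D^-&=-1-\tfrac12\sum_jK_{j-1}\bar\xi_j\eta_j-\tfrac14\sum_j\xi_j\bar\eta_j.
\end{aligned}
$$
Telescoping gives $D^+-D^-=K_k$. Direct integration gives
$$
\mathbb E_\xi[D^\pm\bar\xi_j]=\pm\tfrac14\bar\eta_j,\qquad
\mathbb E_\eta[D^\pm\eta_j]=\pm\tfrac14\xi_j,\qquad
\mathbb E[D^\pm\bar\xi_j\eta_l]=\pm\tfrac141\{j=l\}. \tag{10}
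$$

Next, expand
$$
K_{j-1}(\xi,\eta)=\sum_{v\in\mathbb T^{j-1}}1\{(\xi_1,\dots,\xi_{j-1})=v\}\,K_{j-1}(v,\eta).
$$
The products of the norms of the two factors sum to one. This expresses $D^\pm$ as $\sum_uf_u(\xi)g_u(\eta)$, with $f_u\in\mathcal F^\pm$ and $\bar g_u\in\mathcal F^\pm$. Over both signs, $\sum_u\mathbb E|f_u|\,\mathbb E|g_u|\le1+3k/2$.

Write $\check g=(\mathbb E[g\eta_j])_j$. For each sign, append target coordinates by setting
$$
x_u=\big(f_u,\ \pm\tfrac14L_1\hat f_u\big),\qquad y_u=\big(g_u,\ \pm\tfrac14L_2\check g_u\big).
$$
These expressions are linear in $f_u$ and $g_u$. Lemma 1 and its complex conjugate therefore give (3) on the whole of each span. Each vector's norm at most doubles, so the total mass is at most $4(1+3k/2)\le10k$.

By (10), the two frames have equal off-diagonal blocks, because the two signs cancel there. Their target blocks are $\pm L_1L_2^\top/64$. Their visible blocks are $\frac12(D^++D^-)\pm\frac12K_k$. Multiplying every $x_u$ by 64 proves the claim with $e=32K_k$. ∎

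**Proof of Lemma 2.** (i) Replace each pair $(x_u,y_u)$ by the pairs $(G_{jl}\,x_u\otimes\delta_j,\ y_u\otimes\delta_l)$, where $\delta_j$ and $\delta_l$ are coordinate vectors. The matrix becomes $T^\pm\otimes G$, and the mass is multiplied by $\|G\|_1$. Condition (3) holds separately for each value of the new coordinate, and hence for their sum.

(ii) Identify the target rows and columns of the second construction with the rows and columns of $e$ in the first. Declare all rows and columns visible except those of $\Delta$. Join the $+$ frame of the first construction to the $-$ frame of the second, and conversely. The terms $\pm e$ cancel. Negating the coordinates on the visible rows of the second construction turns the remaining term $\mp e'$ into $\pm e'$. The masses add.

To check (3), write a vector in the joined span as $x=x_1+x_2$, with $x_j$ from construction $j$. Let $R_1$ and $R_2$ be the visible row sets of the two constructions. Then
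$$
\|x^{\rm t}\|_1\le\|x_1|_{R_1}\|_1\le\|x|_{R_1}\|_1+\|x_2|_{R_1}\|_1\le\|x|_{R_1}\|_1+\|x|_{R_2}\|_1.
$$
The last step uses (3) for $x_2$ and the fact that $x_1$ vanishes on $R_2$. The argument for columns is identical. ∎

**Proof of Proposition 4.** For $k$ a power of four, let $H_k$ be a Hadamard matrix and put $B_k=H_k/k^2$, so that $\|B_k\|_1=1$. The matrices $L_1=k^{-1/2}\mathrm{Id}$ and $L_2=H_k^\top/k$ satisfy the hypothesis of Proposition 3. After scaling by $k^{-1/2}$, we find that $B_k$ hides at cost $640\sqrt k$ behind a matrix $e_k$ of norm $32/\sqrt k$.

Write $b=b_1+\dots+b_m$, where $b_j=6+s2^{j-1}$ for $j<m$ and $1\le b_m\le6+s2^{m-1}$. Since $s(2^{m-1}-1)<b$, we have $2^m\le2(1+b/s)$. Set $k_j=4^{b_j}$ and
$$
\Delta_j=e_{k_1}\otimes\dots\otimes e_{k_j}\otimes B_{k_{j+1}}\otimes\dots\otimes B_{k_m},\qquad0\le j\le m.
$$
The matrix $\Delta_0$ is $N\times N$ and has norm one. By Lemma 2(i), $\Delta_{j-1}$ hides behind $\Delta_j$ at cost
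$$
640\cdot2^{\,b_j-\sum_{l<j}(b_l-5)}\le640\cdot2^{7+s-j}.
$$
These costs sum to less than $2^{17+s}$. By Lemma 2(ii), $\Delta_0$ hides behind $\Delta_m$ at that cost. Finally,
$$
\|\Delta_m\|_1=32^m/\sqrt N\le32(1+b/s)^5/\sqrt N.\qquad∎
$$

**Verification of Remark 1.** The overlap bound is part of Proposition 2. For completeness, modify any hard model as follows. With probability $\delta>0$, replace $(Z,A)$ by a new symbol naming $U$ and a fair coin. Independently, with probability $\delta$, replace $(W,Y(0),Y(1))$ by a new symbol naming $U$ and two fair signs. Both channels are now injective.

Keep the old bridges on the old symbols, and set $q_{a,f}=2f$ and $h_{a,g}=0$ on the new ones. The model remains $8$-regular and keeps its overlap bound. No block of $\tau$ acquires a new nonzero column, so the norm bound on the optimal rule is unchanged. The law of the sample changes by at most $2n\delta$ in total variation, and every value changes by at most $4\delta$. Taking $\delta$ small enough preserves all the lower bounds up to a factor of two. ∎
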